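# Partially-joint score subspaces of multi-source data: an exact condition for invariance over inclusion-compatible orderings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-source data are often decomposed by visiting subsets of the sources one at a time and extracting the scores common to each subset. The result can depend on the order of the visits. We study the decomposition of Choi and Jung over all orderings that place each subset after its supersets. Its ranks are invariant if and only if its subspaces are. Both hold if and only if, for any three sources with score subspaces $V_j,V_k,V_l$, the projections onto $V_j\cap V_k$ and $V_k\cap V_l$ commute. No assumption on the subspaces is needed. The condition is strictly weaker than absolute orthogonality (formed from the extracted subspaces). Relative independence, previously stated to guarantee unique ranks, is neither sufficient nor necessary. If only orderings sorted by size are allowed, our condition characterizes invariance for all subcollections of sources, while invariance for the full collection alone is coNP-hard to decide. The criterion also governs the estimation algorithm when the angle threshold is small and the subspace errors are small relative to it.

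## 1. Introduction

Many studies measure several groups of variables on one set of subjects. In a multi-omics study, for example, each patient may contribute expression, methylation and drug response profiles. A basic question is which latent patterns occur in all of these sources, which occur in some, and which occur in only one.

Write the $K$ data blocks as
$$X_k=Z_k+E_k\in\mathbb R^{p_k\times n},\qquad k=1,\dots,K,$$
with signal $Z_k$ and noise $E_k$. The row space $V_k\subseteq\mathbb R^n$ of $Z_k$ is its *score subspace*. Choi and Jung (2022), hereafter CJ, visit the nonempty sets $S\subseteq\{1,\dots,K\}$ in turn. They deflate $\bigcap_{k\in S}V_k$ by scores found earlier and obtain a subspace $W_S$ of rank $r(S)$. These ranks describe the data unambiguously only if they do not depend on the ordering.

Theorem 1 of CJ states that *relative independence* makes the ranks unique. Their Theorem 2 states that *absolute orthogonality* makes the subspaces unique. The first statement fails for the decomposition as defined there, already for three blocks (Example 4.1). Its hypothesis therefore has to be replaced.

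In this paper we find the exact replacement. With $P_{jk}$ the orthogonal projection onto $V_j\cap V_k$, it is
$$P_{jk}P_{kl}=P_{kl}P_{jk}\qquad\text{for all distinct }j,k,l.\tag{1}$$
Over orderings compatible with inclusion, (1) is equivalent both to unique ranks and to unique subspaces. Although there are $2^K-1$ sets to order, three blocks always suffice to witness a failure. Under the full-rank model of Section 2.1, any one ordering returns the true ranks exactly when (1) holds. We also treat the smaller class of orderings sorted by size, and the effect of small perturbations.

Order dependence has been noticed in related methods. Gaynanova and Li (2019) discuss it for SLIDE. Kim and Jung (2026, Section 4.5) note it for their sequential tests and leave an order-invariant version to future work. Prothero et al. (2024) and Yi et al. (2023) use constructions that need no ordering among sets of equal size, and their subspaces reappear below. The link between commuting projections and orthogonal decompositions is classical in the analysis of variance (Tjur, 1984). Sergeant-Perthuis (2021) characterizes the existence of such decompositions over well-founded posets, and the sufficiency of (1) rests on that link. The main new step here is necessity: agreement of the integers $r(S)$ alone forces (1).

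Sections 2 and 3 define the decomposition and its estimator. Section 4 states the results, and Section 5 applies them to the simulation models of CJ. Proofs and further examples are in the supplementary material. Numbered references to CJ follow the arXiv text.

## 2. Statistical framework

### 2.1. Partially-joint structures

An *index-set* is a nonempty subset of $\{1,\dots,K\}$. Put $V_S=\bigcap_{k\in S}V_k$ and $r_k=\dim V_k$, and abbreviate $V_{\{j,k\}}$ to $V_{jk}$. For a subspace $A$, let $\Pi_A$ be the orthogonal projection onto $A$ and let $\Pi_A^\perp=I-\Pi_A$. We write $B\ominus A=B\cap A^\perp$ when $A\subseteq B$, and $[x]$ for the span of $x$. Set $P_k=P_{kk}=\Pi_{V_k}$.

We say that the *full-rank model* holds if there are linearly independent subspaces $L_S$ with
$$V_k=\bigoplus_{S\ni k}L_S,\qquad\text{and hence}\qquad V_S=\bigoplus_{T\supseteq S}L_T.\tag{2}$$
This is the block-sparse factor model in which the score matrix, and the nonzero loading columns of each block, have full column rank. The *true ranks* are $\dim L_S$, and the *support* is $\{S:L_S\ne0\}$. The support is *laminar* if any two of its members are nested or disjoint. We assume (2) only where we say so.

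### 2.2. Partially-joint score subspace and index-set ordering

An *ordering* is a total order $\prec$ of the index-sets such that $T\prec S$ whenever $T\supsetneq S$. It is *graded* if larger sets always come first. The sets of one size form a *layer*. CJ introduce graded orderings in their Section 2.2, and pose the uniqueness question for orderings compatible with inclusion in their Section 4. We consider both classes.

**Definition 1.** Fix an ordering and suppose that $W_T$ is defined for $T\prec S$. Let $T_1\prec\dots\prec T_h$ be the earlier sets that meet $S$, and put $N_S=\sum_iW_{T_i}$. Define $W_S$ by one of three rules, used for all $S$:

- **(R1)** $W_S=Q_SV_S$ with $Q_S=\Pi^\perp_{W_{T_h}}\cdots\Pi^\perp_{W_{T_1}}$;
- **(R2)** $W_S=Q_SV_S$ with $Q_S=\Pi^\perp_{N_S}$;
- **(R3)** $W_S=V_S\cap N_S^\perp$.

In each case $r(S)=\dim W_S$.

Rule (R1) is Definition 1 of CJ. A product of projections need not be a projection, so we include (R2), which guarantees the orthogonality asserted in their Lemma 2.1. Rule (R3) is the noiseless form of their algorithm.

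We also use the subspaces
$$C_S=V_S\ominus\sum_{T\supsetneq S}V_T,$$
which involve no ordering and are those constructed by Prothero et al. (2024). Downward induction on $|S|$ gives
$$V_S=\sum_{T\supseteq S}C_T.\tag{3}$$

### 2.3. Partially-joint score and loading

An output *restores the blocks* if every $V_k$ is the orthogonal direct sum of the $W_S$ with $S\ni k$. In that case $Z_k=\sum_{S\ni k}Z_k\Pi_{W_S}$. The loading subspace of block $k$ for $S$ is the image $Z_kW_S$.

## 3. Estimation

The PSI algorithm of CJ takes estimates $\widehat V_k$, an ordering and a threshold $\lambda\in(0,\pi/2)$. It starts with residual subspaces $\widehat R_k=\widehat V_k$. At stage $S$ it repeats the following steps while $\widehat R_k\ne0$ for all $k\in S$.

(a) Find a unit vector $w$ minimizing $\sum_{k\in S}\operatorname{dist}(w,\widehat R_k)^2$.

(b) Accept $w$ if $\operatorname{dist}(w,\widehat R_k)<\sin\lambda$ for all $k\in S$. Otherwise end the stage.

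(c) Replace $\widehat R_k$ by $\widehat R_k\ominus[\Pi_{\widehat R_k}w]$ for each $k\in S$.

The number of accepted vectors is $\hat r(S)$, and their span is $\widehat W_S$. We treat $\lambda$ as given.

## 4. Theory

### 4.1. An exact condition for uniqueness

Call the family $V_1,\dots,V_K$ *locally commuting* if it satisfies (1).

**Theorem 1.** *Let $V_1,\dots,V_K$ be arbitrary subspaces of $\mathbb R^n$, and fix one of (R1)–(R3). The following are equivalent.*

*(a) The family is locally commuting.*

*(b) The ranks $r(S)$ are the same for all orderings.*

*(c) The subspaces $W_S$ are the same for all orderings.*

*(d) For every three blocks, the ranks computed from those blocks alone are the same for all graded orderings.*

*(e) For at least one ordering,*
$$\sum_S|S|\,r(S)=\sum_kr_k\qquad\text{and}\qquad\sum_S\binom{|S|}2r(S)=\sum_{j<k}\dim V_{jk}.\tag{4}$$

*When these conditions hold, $W_S=C_S$ for all three rules and all orderings. The output then restores the blocks, and the loading subspaces are unique.*

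Condition (a) needs only $O(K^3)$ matrix operations. By (e), two counts from any single run also decide uniqueness.

Local commutativity passes to subcollections of blocks. By (d), it is therefore the weakest hypothesis that survives deleting blocks and guarantees unique ranks over graded orderings. For $K\le3$ it is the exact condition for graded orderings as well.

The same condition decides whether the output is correct.

**Corollary 1.** *Fix any rule and any one ordering, graded or not.*

*(i) If the resulting subspaces $W_S$ are linearly independent, the family is locally commuting.*

*(ii) Under the full-rank model, $r(S)=\dim L_S$ for all $S$ if and only if the family is locally commuting.*

*(iii) Fix the true ranks of a full-rank model. If the support is laminar, the family is always locally commuting. Otherwise local commutativity fails for Lebesgue-almost every score matrix.*

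### 4.2. Relative independence and absolute orthogonality

Put $I_l=\sum_{|T|>l}V_T$ and $F_S=\Pi^\perp_{I_{|S|}}V_S$. A family is *relatively independent* if the $F_S$ in each layer are linearly independent.

**Example 4.1.** Let $V_1=\operatorname{span}(e_1,e_2)$, $V_2=[e_1]$ and $V_3=[e_1+e_2]$. The only nonzero $F_S$ are $F_{12}=V_2$ and $F_{13}=V_3$, so the family is relatively independent. Under (R1) or (R2), graded orderings give the following outputs.

| Ordering | $W_{12}$ | $W_{13}$ | $W_2$ | $W_3$ |
|---|---|---|---|---|
| $\{1,2\}\prec\{1,3\}$ | $[e_1]$ | $[e_2]$ | $0$ | $[e_1]$ |
| $\{1,3\}\prec\{1,2\}$ | $[e_1-e_2]$ | $[e_1+e_2]$ | $[e_1+e_2]$ | $0$ |

The ranks differ, contrary to Theorem 1 of CJ. Their Lemma A.2 identifies $N_S$ with the corresponding sum of intersections, and this fails for $S=\{3\}$ in the first row.

A family is *absolutely orthogonal* if the $F_S$ in each layer are mutually orthogonal and $F_S=\Pi^\perp_{J_S}V_S$ for all $S$. Here
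$$J_S=\sum_{|T|>|S|,\ T\cap S\ne\emptyset}W_T\tag{5}$$
is computed by (R1) from some graded ordering. CJ also equate (5) with the sum of the corresponding $V_T$. The two sums can differ, and the condition formed from the $V_T$ alone does not give uniqueness (Example A.3).

**Proposition 4.1.** *(i) Every full-rank model is relatively independent. (ii) Absolute orthogonality, defined through (5), holds if and only if $P_1,\dots,P_K$ all commute.*

Local commutativity is strictly weaker than the condition in (ii), and it does not imply relative independence (Example A.1). Theorem 1 thus gives the conclusions of CJ's Theorem 2 and Corollary 1 under a weaker hypothesis and for more orderings.

**Remark 1.** Examples A.3 and A.4 of CJ deflate by all earlier subspaces, including those of disjoint index-sets, unlike their Definition 1. Under that convention, $r(S)$ is the dimension of $V_S$ modulo $\sum_{T\prec S}V_T$. Over graded orderings this is largest when $S$ is first in its layer and smallest when $S$ is last. The two values agree for every $S$ exactly under relative independence, so CJ's Theorem 1 is true for that convention. However, the convention does not restore the blocks even when they are two distinct nonorthogonal lines.

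### 4.3. Graded orderings

For $K\ge4$, all graded orderings can agree although (1) fails (Example A.2). Under the full-rank model they then agree on a wrong answer, by Corollary 1.

For (R2) and (R3), agreement of the subspaces has an exact description. Working down the layers, put
$$M_S=\sum_{|T|>|S|,\ T\cap S\neq\emptyset}D_T,\qquad D_S=\begin{cases}\Pi^\perp_{M_S}V_S&\text{under (R2)},\\ V_S\cap M_S^\perp&\text{under (R3)}.\end{cases}$$
The second recursion is that of Yi et al. (2023).

**Proposition 4.2.** *Under (R2) or (R3), the subspaces $W_S$ are the same for all graded orderings if and only if $D_S\perp D_T$ for all distinct intersecting sets of equal size. Under (R3), this is also equivalent to agreement of the ranks.*

This description involves exponentially many sets. Unless P = NP, no exact criterion for graded orderings can be checked in polynomial time, under any of the rules.

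**Theorem 2.** *Let the input be rational bases of $V_1,\dots,V_K$, with $n$ and $K$ unbounded.*

*(i) Under (R1) or (R2), deciding whether the ranks agree over all graded orderings is coNP-hard. This holds even for full-rank models with $V_S=0$ whenever $|S|>5$.*

*(ii) Under each of (R1)–(R3), deciding whether the ranks agree over all graded orderings is coNP-hard, and so is deciding whether the subspaces agree. This holds even for relatively independent families.*

### 4.4. Perturbed score subspaces

Matrix norms below are operator norms.

**Theorem 3.** *For every family $V_1,\dots,V_K$ there are constants $c,\kappa>0$, depending on the family, with the following property. Suppose that*
$$\max_k\|\Pi_{\widehat V_k}-P_k\|\le\varepsilon\qquad\text{and}\qquad\kappa\varepsilon<\sin\lambda\le c.$$
*Then, for every ordering, every choice of minimizers in step (a), and every $S$,*
$$\hat r(S)=r(S)\qquad\text{and}\qquad\|\Pi_{\widehat W_S}-\Pi_{W_S}\|\le\kappa\varepsilon,$$
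*where $W_S$ is the output of (R3) for that ordering.*

*In this regime, the estimated ranks therefore agree over all orderings if and only if the family is locally commuting. Under the full-rank model, any given ordering recovers the true ranks if and only if the same condition holds.*

Our $\kappa$ grows exponentially with $\sum_kr_k$, and we do not claim that it is sharp.

## 5. Simulation models

CJ simulate six three-block models, drawing each $L_S$ from a Gaussian matrix. With independent draws, all six satisfy (2) almost surely and so are relatively independent.

Models 1, 2 and 4 have laminar support. Every rule and ordering returns their true ranks from the noiseless signals, even though the individual scores are not orthogonal to each other.

Models 3, 5 and 6 contain the overlapping sets $\{1,2\}$ and $\{1,3\}$. Almost surely, their noiseless ranks depend on the graded ordering, and no ordering returns all the true ranks. This does not conflict with the accuracy reported by CJ. Their random scores are nearly orthogonal, and a threshold selected from noisy data need not lie in the range of Theorem 3.

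## References

Choi, S., Jung, S., 2022. Integrative decomposition of multi-source data by identifying partially-joint score subspaces. arXiv:2203.14041.

Erickson, J., 1999. New lower bounds for convex hull problems in odd dimensions. SIAM Journal on Computing 28.

Gaynanova, I., Li, G., 2019. Structural learning and integrative decomposition of multi-view data. Biometrics 75.

Karp, R.M., 1972. Reducibility among combinatorial problems. In: Complexity of Computer Computations. Plenum.

Khachiyan, L., 1995. On the complexity of approximating extremal determinants in matrices. Journal of Complexity 11.

Kim, K., Jung, S., 2026. Testing and segmentation of joint and individual components in integrative multi-source factor models. arXiv:2610.01313.

Prothero, J., Jiang, M., Hannig, J., Tran-Dinh, Q., Ackerman, A., Marron, J.S., 2024. Data integration via analysis of subspaces (DIVAS). arXiv:2212.00703.

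Sergeant-Perthuis, G., 2021. Interaction decomposition for Hilbert spaces. arXiv:2107.06444.

Tjur, T., 1984. Analysis of variance models in orthogonal designs. International Statistical Review 52.

Yi, S., Wong, R.K.W., Gaynanova, I., 2023. Hierarchical nuclear norm penalization for multi-view data integration. Biometrics 79. arXiv:2206.12891.

# Supplementary material

## A. Proofs

### A.1. Some basic facts

We use three immediate consequences of Definition 1.

- **(F1)** Under (R1) and (R2), $x-Q_Sx\in N_S$ for every $x$.
- **(F2)** If $W_{T_1},\dots,W_{T_h}$ are mutually orthogonal, then $Q_S=\Pi^\perp_{N_S}$ under (R1) too.
- **(F3)** If, for some $g$, the spaces $W_{T_1},\dots,W_{T_g}$ are mutually orthogonal and their sum contains $V_S$, then $W_S=0$ under every rule.

**Lemma A.1.** *Let $A_1,\dots,A_m$ be linearly independent subspaces. If $\Pi^\perp_{A_m}\cdots\Pi^\perp_{A_1}$ vanishes on their sum, they are mutually orthogonal.*

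*Proof.* Take $x\in A_j$. Put $x_0=x$, $a_i=\Pi_{A_i}x_{i-1}$ and $x_i=x_{i-1}-a_i$. Since $x_m=0$, we have $x=\sum_ia_i$, and independence gives $a_i=0$ for $i\ne j$. For $i<j$ it follows that $x_{i-1}=x$ and $\Pi_{A_i}x=0$. ∎

**Lemma A.2.** *For every rule, ordering and $k$, we have $V_k\subseteq\sum_{S\ni k}W_S$, and so $\sum_{S\ni k}r(S)\ge r_k$. If equality holds in this inequality, $V_k$ is the orthogonal direct sum of these $W_S$.*

*Proof.* The earlier sets meeting $\{k\}$ are exactly its proper supersets. Thus $N:=N_{\{k\}}=\sum_{S\supsetneq\{k\}}W_S$.

Under (R3), the summands are mutually orthogonal subspaces of $V_k$, and $W_{\{k\}}=V_k\ominus N$. Both claims follow.

Under (R1) and (R2), the inclusion follows from (F1). Equality of the counts forces the sum to be direct and equal to $V_k$. Under (R2), orthogonality holds by construction.

Under (R1), we now have $N\subseteq V_k$, so $Q_{\{k\}}N\subseteq W_{\{k\}}$. By (F1), also $Q_{\{k\}}N\subseteq N$. Since the sum is direct, $Q_{\{k\}}N=0$. Lemma A.1 shows that the summands of $N$ are mutually orthogonal, and (F2) then gives $W_{\{k\}}\perp N$. ∎

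**Lemma A.3.** *Fix an index-set $R$. Suppose that every $S$ in an initial segment of an ordering satisfies $S\supseteq R$ or $V_S=0$. Under every rule, the $W_S$ in this segment are mutually orthogonal subspaces of $V_R$. If the segment ends with $R$, their sum is $V_R$.*

*Proof.* Use induction along the segment. If $V_S=0$, then $W_S=0$. Otherwise $S$ meets every earlier set with nonzero output, so $N_S$ is the sum of all earlier outputs. By (F2), $W_S$ is $\Pi^\perp_{N_S}V_S$ or $V_S\cap N_S^\perp$. Both are orthogonal to $N_S$ and lie in $V_S+N_S\subseteq V_R$. For $S=R$, both equal $V_R\ominus N_R$. ∎

The next lemma is the classical decomposition for commuting projections, applied inside one block; compare Corollary 3.1 of Sergeant-Perthuis (2021).

**Lemma A.4.** *In a locally commuting family, $C_S\perp C_T$ for all distinct intersecting $S,T$.*

*Proof.* Take $k\in S\cap T$ and, exchanging $S$ and $T$ if needed, $j\in T\setminus S$. The projections $P_{ik}$, $1\le i\le K$, commute; for $i=k$ this follows from $V_{lk}\subseteq V_k$. Hence $\Pi_{V_S}=\prod_{i\in S}P_{ik}$ and $\Pi_{V_{S\cup\{j\}}}=P_{jk}\Pi_{V_S}$. For $x\in C_S$ this gives $P_{jk}x=\Pi_{V_{S\cup\{j\}}}x=0$. Since $C_T\subseteq V_{jk}$, the claim follows. ∎

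### A.2. Proof of Theorem 1

*(a) ⇒ (c), and the final assertions.* We prove $W_S=C_S$ by induction along the ordering. By (3) and Lemma A.4, $V_S$ is the orthogonal direct sum of the $C_T$ with $T\supseteq S$.

Let $T'$ be an earlier set meeting $S$. It meets every $T\supseteq S$, so $\Pi^\perp_{C_{T'}}$ annihilates $C_T$ if $T=T'$ and fixes it pointwise otherwise. Every proper superset of $S$ occurs as such a $T'$, so (R1) gives $C_S$.

Also, $N_S$ is orthogonal to $C_S$ and contains every $C_T$ with $T\supsetneq S$. Thus (R2) and (R3) give $C_S$. The decomposition of $V_{\{k\}}$ shows that the blocks are restored, and the loading subspaces are $Z_kC_S$.

*(c) ⇒ (b)* is immediate.

*(b) ⇒ (e).* Given $R$, list the sets containing $R$ by decreasing size, and then the remaining sets by decreasing size. This is an ordering. For it, Lemma A.3 gives
$$\sum_{S\supseteq R}r(S)=\dim V_R.$$
By (b), this identity holds for every ordering. Summing over $|R|=1$ and over $|R|=2$ gives (4).

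*(e) ⇒ (a).* The first identity in (4) forces equality in Lemma A.2 for every $k$. Thus the output restores the blocks. For $j\neq k$, the $W_S$ with $S\supseteq\{j,k\}$ are then mutually orthogonal subspaces of $V_{jk}$, so their ranks sum to at most $\dim V_{jk}$. The second identity forces equality for every pair. Therefore
$$P_{jk}=\sum_{S\supseteq\{j,k\}}\Pi_{W_S}.$$
For fixed $k$, these are sums taken from one family of mutually orthogonal projections, so they commute.

*(a) ⇔ (d).* Take any ordering for three blocks and move the singletons to the end. The result is graded. A singleton never precedes another set that meets it, so no list $T_1,\dots,T_h$ in Definition 1 changes. Hence graded orderings already produce every possible output for three blocks. Now apply (a) ⇔ (b) to each triple. ∎

### A.3. Proof of Corollary 1

(i) Lemma A.2 and independence give $V_S\subseteq\bigoplus_{T\supseteq S}W_T$. We claim that $W_S\subseteq V_S$. This is clear for (R3).

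For the other rules, use downward induction on $|S|$. Write $x\in V_S$ as $y+z$, with $y\in W_S$ and $z\in\sum_{T\supsetneq S}W_T\subseteq V_S\cap N_S$. By (F1), $Q_Sx-y\in W_S\cap N_S=0$. Hence $Q_Sx=x-z\in V_S$.

It follows that $V_S=\bigoplus_{T\supseteq S}W_T$ for every $S$. This gives (4), and Theorem 1 applies.

(ii) By (2), $\dim C_S=\dim L_S$. Local commutativity therefore gives the true ranks. Conversely, the true ranks satisfy (4), again by (2).

(iii) The space $C_S$ is nonzero only on the support. If the support is laminar, its members containing a given $k$ are nested, so their $C_S$ are mutually orthogonal by definition. By (3), each $V_{jk}$ is a sum of some of these spaces, and (1) follows.

Otherwise choose $S,T$ in the support with $k\in S\cap T$, $j\in S\setminus T$ and $l\in T\setminus S$. On score matrices of full column rank, the entries of $P_{jk}P_{kl}-P_{kl}P_{jk}$ are rational functions, by (2).

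Choose unit columns that are mutually orthogonal, except for one column $s$ of $L_S$ and one column $t$ of $L_T$ at angle $\pi/4$. On $\operatorname{span}(s,t)$ the two projections act as $\Pi_{[s]}$ and $\Pi_{[t]}$, which do not commute. Some entry of the commutator is therefore a nonzero rational function, and its zero set has measure zero. ∎

### A.4. Proofs of Propositions 4.1 and 4.2

*Proposition 4.1.* (i) Under (2), $I_l=\bigoplus_{|T|>l}L_T$ and $F_S=\Pi^\perp_{I_l}L_S$ for $|S|=l$. The map $\Pi^\perp_{I_l}$ is injective on $\bigoplus_{|S|=l}L_S$, so these $F_S$ are independent.

(ii) Assume absolute orthogonality. If $|T|>|S|$, then $F_T\subseteq I_{|S|}\perp F_S$. Thus all the $F_S$ are mutually orthogonal.

Proceed along the ordering used in (5). If $W_T=F_T$ for all $T\prec S$, then $J_S\subseteq N_S\perp F_S$, and (F2) gives
$$W_S=\Pi^\perp_{N_S}\Pi^\perp_{J_S}V_S=F_S.$$
By Corollary 1(i) and Theorem 1, $P_k=\sum_{S\ni k}\Pi_{F_S}$. These projections commute.

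Conversely, suppose that the $P_k$ commute. Then $P_{jk}=P_jP_k$, so (1) holds and $W_S=C_S$. The space $C_S$ is the range of $\prod_{k\in S}P_k\prod_{k\notin S}(I-P_k)$, so all the $C_S$ are mutually orthogonal. Both $I_{|S|}$ and $J_S$ are sums of spaces $C_T$ that include every $T\supsetneq S$ and omit $S$. By (3), projecting $V_S$ off either space gives $C_S$. ∎

*Proposition 4.2.* Suppose that the subspaces agree. If $W_T=D_T$ in all higher layers, placing $S$ first in its layer gives $W_S=D_S$. By induction this holds for all $S$. Under (R2) and (R3), outputs of distinct intersecting sets are orthogonal, so the condition is necessary.

Under (R3), the same induction needs only agreement of the ranks. Indeed, $N_S\supseteq M_S$ gives $W_S\subseteq D_S$, with equality when $S$ is first in its layer.

Conversely, assume the condition, and suppose that $W_T=D_T$ for all $T\prec S$. Then $M_S\subseteq N_S\perp D_S$, and either rule gives $W_S=D_S$. ∎

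### A.5. Proof of Theorem 2

We use two NP-complete problems (Karp, 1972). *Exact Cover* asks whether some set of columns of a 0–1 matrix sums to the all-ones vector. *Partition* asks whether given positive integers can be assigned signs so that their sum is zero.

**Proof of (i).** Let $(x_{hi})$ be a $q\times m$ instance of Exact Cover, with $q\ge1$. Take orthonormal coordinate vectors $t,e_0,\dots,e_m,f_1,\dots,f_q$, and set
$$b_0=t+\sum_{i=0}^me_i,\qquad b_i=t+e_i\quad(1\le i\le m),$$
$$a_h=f_h-t+\sum_{i=1}^mx_{hi}e_i+\Big(1-\sum_{i=1}^mx_{hi}\Big)e_0\quad(1\le h\le q).$$
The vectors $t,b_0,\dots,b_m,a_1,\dots,a_q$ are linearly independent, and $a_h\perp b_0$.

The block labels are $0$, $z$, and the members of further disjoint sets $T',B_0',\dots,B_m'$, where $|T'|=4$ and $|B_i'|=3$. Fix $y\in B_0'$ and put
$$T=T'\cup\{0\},\qquad B_i=B_i'\cup\{0\},\qquad Y=\{y,z\}.$$
Use the full-rank model with $L_T=[t]$, $L_{B_i}=[b_i]$, $L_Y=\operatorname{span}(a_1,\dots,a_q)$, and all other $L_S$ zero. Then $V_S\ne0$ only for subsets of $T$, of some $B_i$, or of $Y$.

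Fix a graded ordering and let $\mathcal I=\{i\ge1:B_i\prec B_0\}$. The following outputs are verified by induction along the ordering, using (F2) and (F3).

1. We have $W_T=[t]$. Every proper subset of $T$ other than $\{0\}$ has intersection $[t]$ and output zero.

2. The $W_{B_i}$ are the lines obtained by Gram–Schmidt from the $b_i$, following $t$. Together with $W_T$ they span $V_0$. In particular, $W_{B_0}=[w]$ with
$$w=b_0-t-\sum_{i\in\mathcal I}e_i.$$
By (F3), every set of size at most three that contains $0$ has output zero.

3. The only earlier set with nonzero output that meets $B_i'$ is $B_i$. Hence $W_{B_i'}=\Pi^\perp_{W_{B_i}}[b_i]$, and the orthogonal sum $G_i=W_{B_i}\oplus W_{B_i'}$ equals $W_{B_i}+[b_i]$. By (F3), every proper subset of $B_i'$ other than $\{y\}$ has output zero.

4. We have $W_Y=\Pi^\perp_{G_0}L_Y$. Since $V_y=[b_0]+L_Y\subseteq G_0\oplus W_Y$, we get $W_{\{y\}}=0$.

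5. Finally, $W_{\{z\}}=\Pi^\perp_{W_Y}L_Y$.

Thus $r(\{z\})=0$ exactly when $L_Y\subseteq W_Y$, which is equivalent to $L_Y\perp G_0=\operatorname{span}(w,b_0)$. Now $a_h\perp b_0$ and
$$\langle a_h,w\rangle=1-\sum_{i\in\mathcal I}x_{hi}.$$
So $r(\{z\})=0$ exactly when $\mathcal I$ is an exact cover. Otherwise $L_Y\cap W_Y=L_Y\cap w^\perp$ has dimension $q-1$, and $r(\{z\})=1$.

No other rank depends on the ordering. Indeed, $r(B_i')=1$ because $W_{B_i}\perp t$ while $b_i\not\perp t$. Also $r(Y)=q$, because the projection preserves the coordinates $f_h$.

Every $\mathcal I\subseteq\{1,\dots,m\}$ arises from a graded ordering, and $\mathcal I=\emptyset$ is not an exact cover. The ranks therefore agree if and only if there is no exact cover. ∎

**Proof of (ii).** From an instance of Partition we construct a family with two properties. If there is no solution, its subspaces agree over graded orderings. If there is a solution, its ranks do not. This proves both hardness claims.

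*Step 1: zero-sum subsets.* Let $y_1,\dots,y_s$ be the instance. We may assume $s\ge7$, since smaller instances can be solved directly. Put $\beta=1+\sum_iy_i$ and $d=s^2$. List the numbers $y_i\beta^a$, $0\le a<s$, as $x_1,\dots,x_d$.

A signed sum of the $y_i$ has absolute value less than $\beta$. Hence a signed sum of the $x_i$ vanishes exactly when each of its $s$ groups does. Solutions of Partition come in opposite pairs. The number of vanishing signed sums is therefore zero or at least $2^s\ge2d$.

Put $m=2d$ and $\Lambda=1+2\sum_ix_i$. Let $t_1,\dots,t_m$ be the distinct integers
$$\pm x_i+\Lambda\Big(d\,3^i-\sum_{j=1}^d3^j\Big),\qquad1\le i\le d.$$
A $d$-subset taking $n_i\in\{0,1,2\}$ numbers from the $i$th pair has sum $\Lambda d\sum_i(n_i-1)3^i+\xi$, with $|\xi|<\Lambda$. This vanishes exactly when all $n_i=1$ and the signed sum $\xi$ is zero. So there is no zero-sum $d$-subset if Partition has no solution, and there are at least $m$ otherwise.

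*Step 2: hyperplanes.* We use the device of omitting one power from the moment curve (Khachiyan, 1995; Erickson, 1999). Identify $\mathbb R^d$, through coefficients, with the polynomials in $\tau$ of degree at most $d$ that have no $\tau^{d-1}$ term. Let
$$H_k=\{f:f(t_k)=0\},\qquad1\le k\le m.$$
These are distinct hyperplanes, and any $d+1$ of them intersect in zero. A polynomial lying in $d$ of them is a multiple of $\prod(\tau-t_k)$. Thus $d$ of them intersect in a line if their $t_k$ sum to zero, and in zero otherwise.

We need a rational orthogonal basis $b_{k1},\dots,b_{k,d-1}$ of $H_k$ with no member in another $H_{k'}$. Start from any rational orthogonal basis and reflect it in $u^\perp$, for some $u\in H_k$. The image of a basis vector $b$ avoids $H_{k'}$ when
$$\|u\|^2b(t_{k'})-2\langle u,b\rangle u(t_{k'})\ne0.$$
This quadratic form in $u$ is nonzero on $H_k$. If $b(t_{k'})\neq0$, take $u=b$; otherwise it is a product of two nonzero linear forms.

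There are fewer than $md$ such forms. Fix the coordinates of $u$ in the starting basis one at a time from $\{0,\dots,2md\}$, keeping each form a nonzero polynomial in the remaining coordinates. Each form excludes at most two values at each step. This finds the basis in polynomial time.

*Step 3: blocks.* Put $\nu=m+1$. For each $k$, create a group $\Gamma_k$ of $\nu$ blocks equal to $H_k$. For each $(k,j)$, create $\nu(d-2)+k$ blocks equal to $[b_{kj}]$. Let $T_{kj}$ consist of these line blocks together with $\Gamma_k$. Then
$$\nu(d-1)<|T_{kj}|=\nu(d-1)+k<\nu d.$$
A set containing a line block of $T_{kj}$ has nonzero intersection only if it is contained in $T_{kj}$.

*Step 4: no solution.* We show along any graded ordering that $W_{T_{kj}}=[b_{kj}]$ and that all other outputs are zero.

The earlier sets with nonzero output that meet $T_{kj}$ have the form $T_{kj'}$. Their outputs are orthogonal to $b_{kj}$, which gives the first claim. A proper subset of $T_{kj}$ containing a line block has output zero by (F3).

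Any other $S$ with $V_S\ne0$ lies in the union of at most $d-1$ groups $\Gamma_k$. It therefore comes after every $T_{kj}$. Take the largest $k$ with $S\cap\Gamma_k\ne\emptyset$. The first nonzero outputs among the sets meeting $S$ are the $d-1$ orthogonal lines $[b_{kj}]$. They span $H_k\supseteq V_S$, so $W_S=0$ by (F3).

*Step 5: a solution exists.* There are at least $m$ zero-sum $d$-subsets, so some index $k$ belongs to $d$ of them. The corresponding unions of groups are $d$ index-sets of size $\nu d$. Each contains $\Gamma_k$ and has a one-dimensional intersection. All larger sets have intersection zero.

Place these $d$ sets first in their layer. By Lemma A.3, their outputs are mutually orthogonal subspaces of $H_k$, which has dimension $d-1$. One of them therefore has rank zero. Placing that set first in the layer instead gives it rank one.

*Step 6: relative independence.* Choose an integer $A>\max_k|t_k|^d$. The polynomials $1$ and $\tau^j+A$, for $j\in\{1,\dots,d-2,d\}$, form a basis with no member in any $H_k$. For each member $g$, add a new group of $\nu d+1$ blocks equal to $[g]$.

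A set meeting a new group has nonzero intersection only if it lies within that group. The whole group has output $[g]$, its proper subsets have output zero, and the outputs on the old blocks are unchanged.

Above layer $\nu d+1$, all intersections vanish. In that layer, the nonzero intersections are the independent lines $[g]$. Below it, $I_l=\mathbb R^d$. The enlarged family is thus relatively independent, and the whole construction takes polynomial time. ∎

### A.6. Proof of Theorem 3

Use (R3). At the start of stage $S$, the noiseless residual spaces are
$$R_k=V_k\ominus\sum_{T\prec S,\ T\ni k}W_T,\qquad\text{and}\qquad\bigcap_{k\in S}R_k=W_S.$$
There is $\gamma\in(0,1]$ such that
$$\gamma\operatorname{dist}\Big(x,\bigcap_{k\in S}R_k\Big)\le\max_{k\in S}\operatorname{dist}(x,R_k)\tag{6}$$
for all $x$, all $S$ and all orderings. Indeed, the two sides are seminorms with the same kernel, and there are finitely many cases.

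Inequality (6) persists if a subspace $F\subseteq W_S$ is removed orthogonally from every $R_k$ with $k\in S$. This is because each squared distance increases by the same amount $\|\Pi_Fx\|^2$.

Set
$$m=1+\sum_kr_k,\qquad M=6\sqrt K/\gamma,\qquad\kappa=\sqrt{Km}\,M^m,\qquad c=\gamma/2.$$
We match each vector $w$ accepted at stage $S$ with a unit vector $u\in W_S$, and remove $[u]$ from the current $R_k$, $k\in S$. We show by induction that after $i$ acceptances in total,
$$\max_k\|\Pi_{\widehat R_k}-\Pi_{R_k}\|\le\delta:=M^i\varepsilon.$$
Each match lowers $\sum_k\dim R_k$, so $i<m$. Hence $\sqrt K\delta<\sin\lambda\le\gamma/2$, and $\widehat R_k$ and $R_k$ have equal dimensions. Let $W'=\bigcap_{k\in S}R_k$ for the current spaces.

Suppose that $W'=0$. By (6), every unit vector is at distance at least $\gamma-\delta>\sin\lambda$ from some $\widehat R_k$, $k\in S$. The stage ends.

Suppose that $W'\ne0$. Comparison with a unit vector of $W'$ shows that any minimizer $w$ satisfies $\operatorname{dist}(w,\widehat R_k)\le\sqrt K\delta$ for $k\in S$. It is therefore accepted. Let $u$ be a nearest unit vector of $W'$. By (6),
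$$\|w-u\|\le2\operatorname{dist}(w,W')\le2(\sqrt K+1)\delta/\gamma.$$
For $k\in S$, the vector $a_k=\Pi_{\widehat R_k}w$ is nonzero, and
$$\|\Pi_{[a_k]}-\Pi_{[u]}\|=\operatorname{dist}(u,[a_k])\le\|u-a_k\|\le\delta+\|w-u\|.$$
After deflation the error is at most $2\delta+\|w-u\|\le M\delta$. This completes the induction.

Stage $S$ thus accepts exactly $r(S)$ vectors. Their matches form an orthonormal basis of $W_S$, so the $R_k$ are the noiseless residual spaces when the next stage begins.

The matrices of accepted and matched vectors differ in norm by at most $\sqrt m\,M^m\varepsilon\le\kappa\varepsilon<1$. Hence $\dim\widehat W_S=\dim W_S$, and every unit vector of $W_S$ is within $\kappa\varepsilon$ of $\widehat W_S$. For subspaces of equal dimension, this is the stated bound on the projections. The last two assertions follow from Theorem 1 and Corollary 1(ii). ∎

### A.7. Examples

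The map $x\mapsto(x,-x)$ preserves angles and rationality. It turns every example and reduction in this paper into one with centered scores.

**Example A.1.** Take three distinct lines in a plane. All pairwise intersections vanish, so the family is locally commuting and $W_{\{k\}}=V_k$ for every ordering. It is not relatively independent, and the $P_k$ do not all commute.

**Example A.2.** Let $V_1=\mathbb R^2$, $V_2=[e_1+e_2]$ and $V_3=V_4=[e_1]$. Every graded ordering gives $W_{134}=[e_1]$. Under (R1) and (R2), the other nonzero outputs are $W_{12}=[e_2]$ and $W_2=[e_1]$. Under (R3), the only other one is $W_2=V_2$. Thus all graded orderings agree, although $P_{12}$ and $P_{13}$ do not commute. Each rule reports an individual score for block 2, whose true individual rank is zero.

**Example A.3.** Take the full-rank model on seven blocks with
$$L_{1567}=[e_1],\qquad L_{123}=[e_1+e_2],\qquad L_{124}=[e_1+e_3].$$
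Replace $W_T$ by $V_T$ in (5). Layer four has one nonzero intersection, and higher layers have none. In layer three, $J_S=I_3=[e_1]$ whenever $V_S\ne0$, and the nonzero $F_S$ are $[e_2]$ and $[e_3]$. In lower layers, $V_S\subseteq J_S\subseteq I_{|S|}$. This version of absolute orthogonality therefore holds.

Under (R1), every graded ordering gives $W_{123}=[e_2]$ and $W_{124}=[e_3]$, and all pairs containing block 1 have output zero. Whichever of $\{2,3\}$ and $\{2,4\}$ comes first receives $[e_1]$, and the other receives zero. So neither the subspaces nor the ranks are unique.
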